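# A Short Proof of the Convergence Rates of Distributed Inertial Algorithms for Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Liao and He established accelerated rates for four distributed inertial algorithms that allocate a resource over a connected undirected network. The costs have Lipschitz derivatives, an optimal allocation exists, and a feasible allocation is given. The rates are $O(1/t^2)$ and $O(1/k^2)$ for convex costs, and exponential and linear for strongly convex costs. We give a short, self-contained proof of all four. Removing the consensus direction makes their Polyak–Łojasiewicz and quadratic growth analysis unnecessary and reduces three of the rates to classical calculations of a few lines. The main simplification concerns the fourth algorithm, whose update contains an extra gradient term. Its shifted momentum is a convex combination of three vectors, so Jensen's inequality and the standard estimate for a gradient step prove linear convergence. With the same algorithms and parameters, the constant $2-\sqrt2\approx0.586$ in the strongly convex rates improves to $1-\sqrt2/4\approx0.646$.**

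***Index Terms*—Resource allocation, inertial algorithms, Lyapunov function, Jensen's inequality, linear convergence.**

## I. Introduction

In the resource allocation problem (RAP), a group of agents must meet a common demand at the least total cost while communicating only with their neighbors. Zhao, Liao and He [1] proposed four distributed algorithms for it. The damped inertial continuous and discrete time algorithms (DDICA and DDIDA) handle convex costs, and the fixed inertial ones (DFICA and DFIDA) handle strongly convex costs. The main result of [1] consists of their four convergence rates, Theorems 1–4 there. We prove all four under the same numbering.

### A. Literature Review

The algorithms use the substitution $x=Lz+x_0$ of Lin et al. [2], where $L$ is the graph Laplacian. Momentum had earlier been applied to RAP by Ghadimi et al. [3] and, after a related change of variables, by Nedić et al. [4, Sec. IV]. The relevant convergence proofs fall into two groups.

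**For continuous time algorithms:** Su et al. [5] proved the rate $O(1/t^2)$ for damping $\alpha/t$ with $\alpha\ge3$. Siegel [6] and Wilson et al. [7] treated constant damping under strong convexity. The damping and the constant $2-\sqrt2$ used in [1] are those of Aujol et al. [8], who assume only convexity, quadratic growth and a unique minimizer. Sharp exponents for the strongly convex flow are given in [9], [10].

**For discrete time algorithms:** Beck and Teboulle [11] and Chambolle and Dossal [12] derived $O(1/k^2)$ rates from a three-point estimate for one gradient step. Nesterov's constant momentum method [13] also has short proofs [14, Sec. 10.7.7], [15]. These do not cover DFIDA, which is modeled on the schemes of [6], [8] and has both a different damping and a gradient correction. The closest analysis to ours is that of Wang and Peypouquet [16], who study momentum with such a correction. They use an interpolation inequality between consecutive points and an energy containing a gradient norm. Their Lemma 9 yields the same form of contraction factor as our Theorem 4, but for corrections of the opposite sign.

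### B. Motivations

The transformed objective is constant along the consensus direction, so it is not strongly convex. For this reason, [1] proves a Polyak–Łojasiewicz (PL) inequality and deduces quadratic growth (QG) from an auxiliary gradient flow, following [17]. The analysis under QG is delicate. Even in continuous time, it uses an energy with a negative quadratic term and carefully tuned coefficients [8], [16, Sec. 2.3].

However, the consensus component of $z$ never affects the allocation, and strong convexity holds on its orthogonal complement. This elementary fact about compositions with a linear map is well known (see [18] for a more general treatment). Once it is used, the only remaining difficulty is DFIDA.

### C. Statement of Contributions

- We derive all four rates from two elementary inequalities, proved in Lemma 2. No lemma of [1] and no convergence theorem for an inertial method is invoked.
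- We prove the rate of DFIDA from one convex combination, identity (16), and one scalar bound, (15). We have not found this argument in the literature. It needs no interpolation inequality, and its energy is just the objective gap plus one square (see Table I).
- For strongly convex costs we obtain better rates than [1], with explicit constants and arbitrary initial states. The discrete bound holds for every condition number.

After the reduction, the calculations for Theorems 1–3 are the classical ones of [5]–[7], [11], [12]. We include them in full and do not claim to have shortened them. The saving lies in removing the PL and QG stage and in the proof of Theorem 4. Our comparison with [1] rests on its main text, as we have not consulted its online supplement.

**TABLE I. Analyses of fixed inertial discrete time algorithms**

| Work | Gradient correction | Ingredients |
|---|---|---|
| [14] | None | Strong convexity, gradient step estimate, Nesterov's tuning |
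| [16, Lemma 9] | Opposite in sign to DFIDA | Strong convexity, interpolation inequality, gradient norm in the energy |
| [1] | That of DFIDA | PL inequality, auxiliary flow, QG |
| This article | That of DFIDA | Strong convexity on a subspace, gradient step estimate, Jensen's inequality |

Section II gives the reduction. Sections III and IV treat convex and strongly convex costs. Section V justifies three conventions by examples, and Section VI concludes.

*Notations:* The inner product and norm are Euclidean, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. The mean of $z$ is $\bar z=\mathbf 1^Tz/n$, and $Pz=z-\bar z\mathbf 1$ is its orthogonal projection onto $H=\mathbf 1^\perp$. Superscripts on vectors and energies are iteration indices.

## II. Graph Theory, Resource Allocation Problem and Its Reduction

### A. Graph Theory and the Problem

Let $L$ be the Laplacian of an undirected graph with positive edge weights on $n\ge2$ agents. The RAP is

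$$\min\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i. \tag{1}$$

Throughout, $x_0$ is a fixed feasible point.

*Assumption 1:* The graph is connected.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is convex with an $l_i$-Lipschitz derivative, where $l_i>0$, and (1) has a solution $x^*$.

*Assumption 3:* Each $f_i$ is $\mu_i$-strongly convex, where $\mu_i>0$, and has an $l_i$-Lipschitz derivative.

Assumption 3 implies Assumption 2. Under Assumption 1, the symmetric matrix $L$ annihilates $\mathbf 1$ and maps $H$ bijectively onto itself. Its eigenvalues on $H$ lie in $[\lambda_2,\varpi]$, where $\lambda_2$ is its smallest positive eigenvalue and $\varpi$ is its largest. Set

$$l=\max_i l_i,\qquad \mu=\min_i\mu_i,\qquad a=\sqrt\mu\,\lambda_2,$$

with $\mu=a=0$ when only Assumption 2 is in force.

### B. Reformulation

Let $z^\circ$ be the point of $H$ with $Lz^\circ+x_0=x^*$. We call $u=Pz-z^\circ$ the *reduced variable* of $z\in\mathbb R^n$, and define

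$$g(u)=F(x^*+Lu)-F(x^*),\qquad u\in H.$$

*Lemma 1:* Under Assumptions 1 and 2, we have $g\ge0=g(0)$. If $u$ is the reduced variable of $z$, then $x=Lz+x_0$ is feasible and

$$g(u)=F(x)-F(x^*),\qquad \nabla g(u)=L\nabla F(x). \tag{2}$$

For all $u,w\in H$,

$$\frac{a^2}{2}\|w-u\|^2\le g(w)-g(u)-\langle\nabla g(u),w-u\rangle\le\frac{l\varpi^2}{2}\|w-u\|^2. \tag{3}$$

*Proof:* Since $\mathbf 1^TL=0$, every point $x^*+Lu$ is feasible, so $g\ge0$. Since $LP=L$, we have $x=x^*+Lu$, which gives (2). By the assumptions on $F$, the middle term of (3) lies between $\frac\mu2\|L(w-u)\|^2$ and $\frac l2\|L(w-u)\|^2$. The eigenvalue bounds on $H$ finish the proof. □

In particular $\nabla g(0)=0$, and (3) gives

$$g(u)\ge\frac{a^2}{2}\|u\|^2. \tag{4}$$

### C. Two Inequalities for $g$

Both inequalities below are standard. The second is the three-point estimate of [11], [14], evaluated on the segment joining $u$ to the minimizer.

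*Lemma 2:* Let Assumptions 1 and 2 hold.

(i) Let $u(t)$ be a $C^2$ curve in $H$ and $b(t)\ge0$ a $C^1$ function. Put $r=\dot u+bu$ and $E=g(u)+\frac12\|r\|^2$. Then

$$\dot E\le\langle r,\dot r+\nabla g(u)\rangle-b\,g(u)-\frac{a^2b}{2}\|u\|^2. \tag{5}$$

(ii) Let $0<s\le1/(\sqrt l\,\varpi)$, $\varepsilon=as$ and $\rho\in[0,1]$. For $u,p\in H$ and $u^+=p-s^2\nabla g(p)$,

$$2s^2g(u^+)+\|u^+-\rho u\|^2\le2s^2\rho\,g(u)+(1-\varepsilon^2)\|p-\rho u\|^2-\varepsilon^2\rho(1-\rho)\|u\|^2. \tag{6}$$

*Proof:* (i) We have $\dot E=\langle\nabla g(u),r-bu\rangle+\langle r,\dot r\rangle$. Taking $w=0$ in (3) gives $\langle\nabla g(u),u\rangle\ge g(u)+\frac{a^2}2\|u\|^2$.

(ii) We have

$$\begin{aligned}
g(u^+)&\le g(p)-\tfrac{s^2}{2}\|\nabla g(p)\|^2,\\
g(p)&\le g(\rho u)+\langle\nabla g(p),p-\rho u\rangle-\tfrac{a^2}{2}\|p-\rho u\|^2,\\
g(\rho u)&\le\rho\,g(u)-\tfrac{a^2}{2}\rho(1-\rho)\|u\|^2.
\end{aligned}$$

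The first two lines follow from the two sides of (3). The third holds because $g-\frac{a^2}2\|\cdot\|^2$ is convex by (3) and vanishes at $0$. Add the three lines, multiply by $2s^2$, and use

$$\|u^+-\rho u\|^2=\|p-\rho u\|^2-2s^2\langle\nabla g(p),p-\rho u\rangle+s^4\|\nabla g(p)\|^2.\qquad\square$$

## III. Damped Inertial Algorithms for RAP With Convex Functions

### A. Continuous Time Algorithm (DDICA)

For $t\ge t_0>0$, DDICA is

$$\ddot z+\frac\alpha t\dot z=-L\nabla F(x),\qquad x=Lz+x_0. \tag{7}$$

As a first-order system in $(z,\dot z)$, it has a continuous right-hand side that is globally Lipschitz in the state, uniformly in $t\ge t_0$. By the Cauchy–Lipschitz theorem, every initial state determines a unique global solution, and $z$ is $C^2$. The same holds for (10) below.

*Theorem 1:* Under Assumptions 1 and 2, let $\alpha\ge3$. Every solution of (7), with reduced variable $u$, satisfies

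$$F(x(t))-F(x^*)\le\frac{t_0^2\,g(u(t_0))+\frac12\|t_0\dot u(t_0)+(\alpha-1)u(t_0)\|^2}{t^2}.$$

*Proof:* Applying $P$ to (7) gives $\ddot u+\frac\alpha t\dot u=-\nabla g(u)$. Take $b=(\alpha-1)/t$ in Lemma 2(i). Then $\dot r+\nabla g(u)=-r/t$, so

$$\dot E\le-\frac{\|r\|^2+(\alpha-1)g(u)}{t}\le-\frac2tE.$$

Thus $t^2E$ is nonincreasing, and $g(u)\le E$ gives the claim. □

### B. Discrete Time Algorithm (DDIDA)

Let $s=1/(\sqrt l\,\varpi)$. For $k\ge1$ and arbitrary $z^0,z^1$, DDIDA is

$$\begin{cases}
y^k=z^k+\dfrac{k-1}{k+\alpha-1}(z^k-z^{k-1}),\\
z^{k+1}=y^k-s^2L\nabla F(Ly^k+x_0),\\
x^k=Lz^k+x_0.
\end{cases} \tag{8}$$

Here and in Section IV-B, $u^k$ and $p^k$ denote the reduced variables of $z^k$ and $y^k$. By (2),

$$u^{k+1}=p^k-s^2\nabla g(p^k). \tag{9}$$

*Theorem 2:* Under Assumptions 1 and 2, let $\alpha\ge3$. For all $k\ge1$, DDIDA satisfies

$$F(x^k)-F(x^*)\le\Big(\frac{\alpha-1}{k+\alpha-2}\Big)^2\Big(g(u^1)+\frac{l\varpi^2}{2}\|u^1\|^2\Big).$$

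*Proof:* Put $\tau_k=k+\alpha-1$ and $r^k=\tau_kp^k-ku^k$. The first line of (8), at index $k+1$, gives $r^{k+1}=\tau_ku^{k+1}-ku^k$. Apply (6) to (9) with $u=u^k$, $\rho=k/\tau_k$ and $a=0$, and multiply by $\tau_k^2$:

$$2s^2\tau_k^2\,g(u^{k+1})+\|r^{k+1}\|^2\le2s^2k\tau_k\,g(u^k)+\|r^k\|^2.$$

Since $k\tau_k\le(\tau_k-2)\tau_k\le\tau_{k-1}^2$, the sequence $2s^2\tau_{k-1}^2g(u^k)+\|r^k\|^2$ is nonincreasing. Finally, $\tau_0=\alpha-1$ and $r^1=(\alpha-1)u^1$. □

## IV. Fixed Inertial Algorithms for RAP With Strongly Convex Functions

The damping chosen in [1] is $\theta_0=(2-\frac{\sqrt2}{2})a$. We use only that

$$a\le\theta_0\le\sqrt2\,a\qquad\text{and}\qquad\theta_0/2>(2-\sqrt2)a.$$

The minimizers of $z\mapsto F(Lz+x_0)$ form the line $z^\circ+\mathbb R\mathbf 1$. In the distance estimates, $z^*$ is the point of this line to which the algorithm converges.

### A. Continuous Time Algorithm (DFICA)

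For $t\ge t_0$, DFICA is

$$\ddot z+\theta\dot z=-L\nabla F(x),\qquad x=Lz+x_0. \tag{10}$$

*Theorem 3:* Under Assumptions 1 and 3, let $0<\theta\le2a$. For every solution of (10) there is a minimizer $z^*$ such that

$$F(x(t))-F(x^*)\le Ce^{-\theta(t-t_0)/2},\qquad\|z(t)-z^*\|=O(e^{-\theta t/4}), \tag{11}$$

where $C=g(u(t_0))+\frac12\|\dot u(t_0)+\frac\theta2u(t_0)\|^2$. In particular, for $\theta=\theta_0$ the two errors are $O(e^{-(2-\sqrt2)\sqrt\mu\lambda_2t})$ and $O(e^{-(1-\sqrt2/2)\sqrt\mu\lambda_2t})$.

*Proof:* The reduced variable obeys $\ddot u+\theta\dot u=-\nabla g(u)$. Take $b=\theta/2\le a$ in Lemma 2(i). Then $\dot r+\nabla g(u)=b(bu-r)$, and

$$\langle r,b(bu-r)\rangle\le\frac b2\big(b^2\|u\|^2-\|r\|^2\big).$$

Hence (5) gives $\dot E\le-bE$, which proves the first bound. By (4), $\|u(t)\|=O(e^{-\theta t/4})$.

The mean obeys $\ddot{\bar z}+\theta\dot{\bar z}=0$, so $\bar z(t)=c+O(e^{-\theta t})$ for some $c$. With $z^*=z^\circ+c\mathbf 1$ we have $z-z^*=u+(\bar z-c)\mathbf 1$, which proves the second bound. □

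### B. Discrete Time Algorithm (DFIDA)

Put

$$\beta=\frac1{1+\theta s},\qquad\gamma=\frac{as}{1+as}.$$

After its intermediate velocity is eliminated, DFIDA [1, (33)] reads as follows, for $k\ge0$ and arbitrary $z^0,v^0$:

$$\begin{cases}
y^k=z^k+sv^k,\qquad G^k=L\nabla F(Ly^k+x_0),\\
z^{k+1}=y^k-s^2G^k,\\
v^{k+1}=\beta(v^k-sG^k)+\gamma sG^k,\\
x^k=Lz^k+x_0.
\end{cases} \tag{12}$$

*Theorem 4:* Under Assumptions 1 and 3, let $a\le\theta\le\sqrt2\,a$ and $0<s\le1/(\sqrt l\,\varpi)$, and put $\rho=(1+\theta s/2)^{-1}$. For every initial state of (12) there is a minimizer $z^*$ such that

$$F(x^k)-F(x^*)\le C\rho^k,\qquad\|z^k-z^*\|=O(\rho^{k/2}), \tag{13}$$

where $C=g(u^0)+\frac1{2\beta\rho}\|Pv^0+\frac{\theta\rho}2u^0\|^2$. In particular, for $\theta=\theta_0$ and $s=1/(\sqrt l\,\varpi)$,

$$\rho<\frac1{1+(2-\sqrt2)\varepsilon}=1-(2-\sqrt2)\varepsilon+O(\varepsilon^2),\qquad\varepsilon=\frac{\sqrt\mu\,\lambda_2}{\sqrt l\,\varpi},$$

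so (13) implies both estimates of [1, Theorem 4].

*Proof:* Since $sv^k-s^2G^k=z^{k+1}-z^k$ and $s^2G^k=y^k-z^{k+1}$, the reduced variables satisfy (9) and

$$p^{k+1}=u^{k+1}+\beta(u^{k+1}-u^k)+\gamma(p^k-u^{k+1}). \tag{14}$$

*1) The weights.* Write $h=\theta s/2$ and $\varepsilon=as$, so that $\beta=1/(1+2h)$ and $1-\rho=h\rho$. Define

$$\delta=\rho-\beta=h\rho\beta,\qquad\kappa=1-\gamma-\delta.$$

From $a\le\theta$ we get $1-\gamma\ge\beta$, so $\kappa\ge\beta(1-h\rho)=\beta\rho>0$. From $\theta\le\sqrt2\,a$ we get $\varepsilon^2\ge2h^2$. Multiplying these two bounds gives

$$\kappa\varepsilon^2\ge2h\delta. \tag{15}$$

*2) The convex combination.* Let $r^k=p^k-\rho u^k$. Then (14) says that

$$r^{k+1}=\kappa\,(u^{k+1}-\rho u^k)+\gamma\,r^k+\delta\,(1-\rho)u^k. \tag{16}$$

Indeed, on both sides the coefficients of $u^{k+1}$, $p^k$ and $u^k$ are $\kappa$, $\gamma$ and $\delta-\rho=-\beta$. The weights $\kappa,\gamma,\delta$ are positive and sum to $1$.

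*3) The contraction.* Let $E^k=2\kappa s^2g(u^k)+\|r^k\|^2$. Apply Jensen's inequality for $\|\cdot\|^2$ to (16), and then use (6):

$$\begin{aligned}
E^{k+1}&\le\kappa\big(2s^2g(u^{k+1})+\|u^{k+1}-\rho u^k\|^2\big)+\gamma\|r^k\|^2+\delta(1-\rho)^2\|u^k\|^2\\
&\le2\kappa s^2\rho\,g(u^k)+(1-\delta-\kappa\varepsilon^2)\|r^k\|^2+\rho(1-\rho)(h\delta-\kappa\varepsilon^2)\|u^k\|^2.
\end{aligned}$$

By (15), the last term is nonpositive, and the coefficient of $\|r^k\|^2$ is at most $1-(1+2h)\delta=1-h\rho=\rho$. Therefore $E^{k+1}\le\rho E^k$. Since $r^0=s(Pv^0+\frac{\theta\rho}2u^0)$ and $\kappa\ge\beta\rho$, the first bound in (13) follows.

*4) The iterates.* By (4), $\|u^k\|=O(\rho^{k/2})$. Taking means in (12) gives $\bar v^{k+1}=\beta\bar v^k$ and $\bar z^{k+1}=\bar z^k+s\bar v^k$, so $\bar z^k=c+O(\beta^k)$ for some $c$. As $\beta<\rho<\sqrt\rho$, the second bound holds with $z^*=z^\circ+c\mathbf 1$. □

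*Remark 1:* Updating an auxiliary point by averaging is familiar from Nesterov's estimate sequences [13]. The point of (16) is that the gradient correction becomes one more weight in an average. It moves mass $\gamma$ from $u^{k+1}-\rho u^k$ to $r^k$, and both vectors already occur in (6). No cross term has to be estimated.

*Remark 2:* If the initial velocity is zero, then $C\le2g(u)$ in Theorems 3 and 4, where $u$ is the initial reduced variable. This follows from (4), the upper bounds on $\theta$, and $\rho/\beta\le2$. Thus the constant is at most twice the initial objective gap.

*Remark 3:* The proof uses strong convexity on $H$, which the hypotheses of [1] supply. It does not recover the more general QG results of [8]. Nor do we claim optimal exponents: for the flow with $\theta=\theta_0$, a more elaborate energy gives $2\theta/3$ in place of $\theta/2$ [9], [10].

## V. Examples

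Three conventions are stated inconsistently in [1]. In each case we have used the version that appears elsewhere in that article. The following examples, all with zero total demand, show that the other reading makes the rates false.

*Example 1: The sign and the step size.* Take two agents with $f_i(x_i)=x_i^2/2$ and edge weight $9/2$. Then $\mu=l=1$, $\lambda_2=\varpi=9$ and $\nabla g(u)=81u$.

The minus sign in (10) agrees with [1, Definition 2 and (32)]. With the plus sign of [1, (29)], the equation $\ddot u+\theta\dot u=81u$ has exponentially growing solutions.

The step $s=1/(\sqrt l\,\varpi)$ agrees with [1, (27) and (34)]. If it is read as $1/\sqrt{l\varpi}=1/3$, then $u^{k+1}=-8p^k$. By (14), the map $(u^k,p^k)\mapsto(u^{k+1},p^{k+1})$ has determinant $-8\beta$. Since $\theta_0s<4$, we have $8\beta>1$, so some trajectories diverge.

*Example 2: The constant $\mu$.* We take $\mu=\min_i\mu_i$, as in [1, Lemma 2], although a maximum appears elsewhere in [1]. Consider a triangle with unit weights and costs $\eta x_1^2/2$, $\eta x_2^2/2$ and $x_3^2/2$, where $0<\eta<1$. On the invariant line spanned by $(1,-1,0)^T$, the flow is $\ddot u+\theta\dot u+9\eta u=0$. With $\mu=\max_i\mu_i=1$, both $\theta_0$ and the claimed exponent would be independent of $\eta$. However, the slowest decay exponent of this equation tends to $0$ with $\eta$.

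## VI. Conclusion

On the complement of the consensus direction, the four rates of [1] follow from one differential inequality and one gradient step estimate. In every case the energy is a multiple of the objective gap plus one square. For DFIDA, the convex combination (16) absorbs the gradient correction and gives the factor $(1+\theta s/2)^{-1}$ for $a\le\theta\le\sqrt2\,a$ and $s\le1/(\sqrt l\,\varpi)$. This is the implicit Euler counterpart of the continuous rate $e^{-\theta t/2}$.

## References

[1] Y. Zhao, X. Liao, and X. He, "Distributed inertial continuous and discrete time algorithms for solving resource allocation problem," *IEEE Trans. Netw. Sci. Eng.*, 2023, doi: 10.1109/TNSE.2023.3248267.

[2] W. T. Lin, Y. W. Wang, C. Li, and X. Yu, "Predefined-time optimization for distributed resource allocation," *J. Franklin Inst.*, vol. 357, no. 16, pp. 11323–11348, 2020.

[3] E. Ghadimi, I. Shames, and M. Johansson, "Accelerated gradient methods for networked optimization," 2012, *arXiv:1211.2132*.

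[4] A. Nedić, A. Olshevsky, and W. Shi, "Improved convergence rates for distributed resource allocation," 2017, *arXiv:1706.05441*.

[5] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[6] J. W. Siegel, "Accelerated first-order methods: Differential equations and Lyapunov functions," 2019, *arXiv:1903.05671*.

[7] A. C. Wilson, B. Recht, and M. I. Jordan, "A Lyapunov analysis of accelerated methods in optimization," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of the heavy-ball method under the Łojasiewicz property," *Math. Program.*, vol. 198, pp. 195–254, 2023.

[9] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of the heavy ball method for quasi-strongly convex optimization," *SIAM J. Optim.*, vol. 32, no. 3, 2022.

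[10] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," 2026, *arXiv:2611.13584*.

[11] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[12] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, vol. 166, pp. 968–982, 2015.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA, USA: Kluwer, 2004.

[14] A. Beck, *First-Order Methods in Optimization*. Philadelphia, PA, USA: SIAM, 2017.

[15] J. Liu, "A concise Lyapunov analysis of Nesterov's accelerated gradient method," 2025, *arXiv:2502.17373*.

[16] Z. Wang and J. Peypouquet, "A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach," 2025, *arXiv:2502.16953*.

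[17] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.

[18] I. Necoara, Y. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, pp. 69–107, 2019.
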